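# Learning Path Experts from Unsegmented Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble methods for structured prediction select one expert for each substructure of the output. Their guarantees assume that training outputs are already divided into substructures. We show that this assumption cannot be removed. Under the subexponential hardness of learning with errors, no quasi-polynomial-time algorithm learns from unsegmented outputs. This holds with two experts, a binary alphabet, a path expert that never errs, and no restriction on the learner's hypothesis. It also holds for learning a transducer with a single state.

The proof rests on an unconditional result of independent interest. Every Boolean function can be computed by concatenating strings that each depend on one input bit, in such a way that the resulting string reveals only the value of the function. For symmetric functions, quasi-polynomial length suffices. As a by-product, we obtain independent systems of $2^{n/4}$ word equations in $n$ unknowns, where the best previous bound known to us is $\Omega(n^4)$. We also give a subexponential-time learning algorithm.

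## 1. Introduction

In many structured prediction tasks, different predictors are accurate on different parts of the output. Cortes, Kuznetsov & Mohri (2014) combine $p$ such predictors through *path experts*, which choose one predictor at each of $l$ positions. They show how to compete efficiently with all $p^l$ path experts when the label is a tuple $(y^1,\dots,y^l)$ and the loss is additive.

Labels often do not arrive in that form. In pronunciation modeling, a letter may produce one phoneme, several, or none, and a dictionary records only the concatenation. In practice the missing boundaries are estimated by methods such as expectation-maximization (Bisani & Ney, 2008). Later work on path experts treats non-additive losses (Cortes et al., 2015; 2019), but leaves a basic question open: if some path expert is always right, can it be learned without the boundaries?

We show that it cannot be learned efficiently. Under a standard lattice assumption, instances of size $n$ require time $\exp\big(2^{\Omega((\log n)^{1/6})}\big)$, which exceeds every quasi-polynomial (Theorem 10).

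The closest earlier results are of two kinds. Finding a morphism that maps one given word to another is NP-complete (Ehrenfeucht & Rozenberg, 1979; Angluin, 1980), but this does not constrain a learner that may use other hypotheses. Finite automata are hard to learn with any hypothesis (Kearns & Valiant, 1994), but that proof hides a computation in the states and reveals a single bit.

A path expert has no hidden state, and every symbol it emits appears in the label. A reduction must therefore arrange for exponentially many different sequences of pieces to spell exactly the same string. Barrington (1989) obtains the analogous effect in a group by cancellation, which is not available for strings. Our main technical contribution is to obtain it by concatenation alone.

Section 2 describes the learning scenario. Section 3 shows that concatenation can compute any Boolean function, and Section 4 reduces the length to quasi-polynomial for symmetric functions. Section 5 derives the hardness results. Section 6 gives an algorithm running in time $2^{\widetilde O(\sqrt n)}$, and Section 7 discusses other related work.

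## 2. Learning scenario

There are $p$ experts, each consisting of $l$ substructure predictors $h_j^k\colon\mathcal X\to\Sigma^*$. A path expert $\mathsf h=(j_1,\dots,j_l)$ predicts the concatenation
$$\mathsf h(\mathbf x)=h^1_{j_1}(\mathbf x)\cdots h^l_{j_l}(\mathbf x).$$
For each input $\mathbf x$, the learner sees the table of all strings $h_j^k(\mathbf x)$. The label $\mathbf y\in\Sigma^*$ carries no boundaries. We denote by $n$ a bound on both $lp$ and the total length of the entries of a table. The data are *realizable* if one path expert produces all the labels.

A *learner* receives $n$, i.i.d. examples from an arbitrary realizable distribution, and a fresh input. It must output the label of that input with probability at least $2/3$ over all sources of randomness. Its running time includes both training and prediction.

If boundaries are given, one can discard the experts that have erred at each position and take a plurality vote among the others. Each mistake at least halves the number of survivors at some position, so this polynomial-time algorithm makes at most $l\log_2p$ mistakes. Without boundaries, the Halving algorithm (Littlestone, 1988) over all paths has the same mistake bound. The difficulty is thus purely computational.

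Our lower bound uses the learning with errors (LWE) problem of Regev (2009). For each dimension $d$, fix a prime $q\in[d^2,2d^2]$ and draw a secret $\mathbf s\in\mathbb Z_q^d$ uniformly. An LWE sample is $(\mathbf w,\langle\mathbf w,\mathbf s\rangle+e \bmod q)$, where $\mathbf w\in\mathbb Z_q^d$ is uniform and $e$ is a centered Gaussian of variance $d$ rounded to the nearest integer.

**Assumption (subexponential LWE).** *For some $\delta>0$, no family of circuits of size $2^{d^\delta}$ distinguishes independent LWE samples with a common secret from uniform elements of $\mathbb Z_q^{d+1}$, with advantage $1/10$ for all large $d$.*

This assumption is used only in Section 5.

## 3. Concatenation programs

Let $z\in\{0,1\}^K$. A *literal* is one of $z_i$, $1-z_i$, or the constant $1$. A *program* is a sequence of instructions $(\lambda,\sigma)$, where $\lambda$ is a literal and $\sigma\in\{\mathtt a,\mathtt b\}$. Its output on $z$ consists of the letters of the instructions with $\lambda(z)=1$, in order. Its *size* is the number of instructions.

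Let $e$ be an affine function with integer coefficients such that $0\le e\le E$ on $\{0,1\}^K$. Rewriting the negative terms with the literals $1-z_i$ expresses $e$ as a sum of at most $E$ literals. Hence, for any word $A$, the power $A^{e(z)}$ is the output of a program of size at most $E|A|$. We denote that program by $A^e$.

A *code* is a pair $(A,B)$ of distinct words of equal length. A program *recognizes* a set $C\subseteq\{0,1\}^K$ with this code if it outputs $B$ on $C$ and $A$ elsewhere. A family of sets has *cost* at most $s$ if there is a single code, with $|A|\le s$, with which every member is recognized by a program of size at most $s$.

**Theorem 1.** *The family of all subsets of $\{0,1\}^K$ has cost $2^{O(K^2)}$.*

*Proof.* For zero variables, the code $(\mathtt a,\mathtt b)$ gives cost $1$. Suppose that the subsets of $\{0,1\}^k$ have cost at most $s$, with code $(A,B)$. Let $N=2^k$ and $\iota=\sum_{i\le k}2^{i-1}z_i$, and let $G_c$ recognize $\{\iota=c\}$.

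Let $f$ be a Boolean function of $k+1$ variables. Its restriction $f_c$ to $\{\iota=c\}$ is one of $0$, $1$, $z_{k+1}$, $1-z_{k+1}$. Consider the program
$$(AA)^{N-1-\iota}\;\prod_{c=0}^{N-1}\Big(A^{f_c}\,G_c\,A^{1-f_c}\Big)\;(AA)^{\iota}.\tag{1}$$
Each factor with $c\ne\iota$ outputs $AA$. The factor with $c=\iota$ outputs $BA$ if $f(z)=0$ and $AB$ if $f(z)=1$. Whatever the value of $\iota$, exactly $N-1$ copies of $AA$ precede it and $N-1$ follow it. Thus (1) recognizes $f^{-1}(1)$ with the code
$$\big(A^{2N-2}\,BA\,A^{2N-2},\;\;A^{2N-2}\,AB\,A^{2N-2}\big),$$
which does not depend on $f$. The size and the code length are at most $7\cdot2^k s$, and the bound follows by induction. □

Theorem 1 has a direct consequence in combinatorics on words. A system of word equations is *independent* if, for each equation, some substitution of words for the unknowns violates that equation and satisfies all the others. An independent system in $n$ unknowns is always finite (Albert & Lawrence, 1985; Guba, 1986), and its maximal size is a long-standing problem. The best lower bound known to us over free monoids is $\Omega(n^4)$ (Karhumäki & Plandowski, 1996; see also Karhumäki & Saarela, 2011).

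**Corollary 2.** *For every $K\ge1$, there is an independent system of $2^K$ constant-free equations in $4K$ unknowns over $\{\mathtt a,\mathtt b\}^*$.*

*Proof.* Take as unknowns the $4K$ instructions with a non-constant literal, and replace each instruction $(1,\sigma)$ by $(z_1,\sigma)(1-z_1,\sigma)$. Every program is then a word in the unknowns. Each $z$ defines the substitution $g_z(\lambda,\sigma)=\sigma^{\lambda(z)}$, which maps a program to its output.

For $\alpha\in\{0,1\}^K$, let $E_\alpha$ equate a program recognizing $\{\alpha\}$ with a program that always outputs $A$. Then $g_z$ satisfies $E_\alpha$ if and only if $z\ne\alpha$. □

## 4. Programs of quasi-polynomial size

The programs of Theorem 1 are too long for our reduction, since each step of the induction gains only one variable. In this section, we give a step that gains an entire sum of variables, provided that $O(\log^2K)$ sums are already available. Throughout, $K\ge2$, intervals are sets of integers, and affine functions have integer coefficients.

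### 4.1. Layouts

A *layout* of width $W=2\rho+1$ on a finite set of integer vectors is a sequence $(C_1,\tau_1),\dots,(C_r,\tau_r)$. The *conditions* $C_i$ are subsets of the domain. The *positions* $\tau_i$ are affine functions satisfying
$$-\rho\le\tau_1(x)<\dots<\tau_r(x)\le\rho\quad\text{for every }x\text{ in the domain}.$$
The layout *displays* at $x$ the set $\{\tau_i(x):x\in C_i\}$.

The width of a layout can always be increased, and a layout can be pulled back along an affine map into its domain. Any map $F$ whose values are subsets of $[-\rho,\rho]$ has a *static* layout, which places the condition $\{x:y\in F(x)\}$ at the constant position $y$.

**Lemma 3.** *Let $\mathcal C$ and $\mathcal D$ be families of subsets of $\{0,1\}^K$, where $\mathcal C$ has cost at most $s$. Fix $W=2\rho+1$ and distinct sets $U,U'\subseteq[-\rho,\rho]$. Suppose that each $D\in\mathcal D$ has a layout of width $W$, with conditions in $\mathcal C$, that displays $U'$ on $D$ and $U$ elsewhere. Then $\mathcal D$ has cost at most $3W^2s$.*

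*Proof.* Let $G_i$ recognize $C_i$ with the code $(A,B)$ of $\mathcal C$. The program
$$A^{\tau_1+\rho}\,G_1\,A^{\tau_2-\tau_1-1}\,G_2\cdots G_r\,A^{\rho-\tau_r},$$
read as $A^W$ if $r=0$, outputs $W$ blocks indexed by $[-\rho,\rho]$. A block is $B$ if its index is displayed and $A$ otherwise. The two words corresponding to $U$ and $U'$ therefore form a code independent of $D$. Since $r\le W$ and each exponent lies in $[0,W]$, the size is at most $(r+1)Ws+rs\le3W^2s$. □

Let $\Omega=[-K,K]^{m+1}$, where $m$ is chosen in Section 4.2. A decision tree on $\Omega$ reads one coordinate at each internal node. We identify a leaf with the set of points that reach it.

**Lemma 4.** *(a) Let $\iota$ be affine with values in $[-Q,Q]$. For each $a\in[-Q,Q]$, let $F_a$ be displayed by a layout of width $W$. Then $x\mapsto F_{\iota(x)}(x)$ is displayed by a layout of width $(4Q+1)W$. Its conditions are the sets $C\cap\{\iota=a\}$, where $C$ is a condition of the $a$th layout.*

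*(b) If a tree of depth at most $r$ decides $D\subseteq\Omega$, then some layout of width $(4K+1)^r$ displays $\{0\}$ on $D$ and $\emptyset$ elsewhere. Its conditions are the accepting leaves.*

*Proof.* For (a), list the layouts in increasing order of $a$, replacing each pair $(C,\tau)$ of the $a$th by
$$\big(C\cap\{\iota=a\},\ \tau+W(a-\iota)\big).$$
At every $x$, the layouts occupy disjoint intervals in increasing order. Only the one with $a=\iota(x)$ displays anything, and it is not translated. No translation exceeds $2QW$ in absolute value.

For (b), use the layout $(\Omega,0)$ at an accepting leaf and the empty layout at a rejecting leaf. Then apply (a) at each internal node. □

The next lemma hides a displayed value inside a table of its possible values.

**Lemma 5.** *Let $\iota$ be affine with values in $[-Q,Q]$. Let $H_a$, $a\in\mathbb Z$, be set-valued maps with $H_a=\emptyset$ for $|a|>Q$. Suppose that $F$ and all the maps $x\mapsto H_{\iota(x)+i}(x)$, $|i|\le2Q$, have layouts of width $W$. Then there is a layout of width $(6Q+1)W$, using only their conditions, that displays*
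$$\bigcup_{a}\big(H_a(x)+Wa\big)$$
*at $x$ if and only if $F(x)=H_{\iota(x)}(x)$.*

*Proof.* Replace the layout with $i=0$ by that of $F$. List the layouts in increasing order of $i$, translating the $i$th by $W(\iota+i)$. They occupy disjoint intervals in increasing order, and no translation exceeds $3QW$ in absolute value. The interval centered at $Wa$ shows $H_a(x)+Wa$ when $a\neq\iota(x)$, and $F(x)+Wa$ when $a=\iota(x)$. □

### 4.2. Two combinatorial lemmas

We first need two small families of lines that take the same values at every nonzero point of $[-K,K]$, and pairwise distinct values at $0$. The proof combines quadratic residues modulo a product of primes, as used by Green & Ruzsa (2019), with a pigeonhole argument familiar from discrete tomography (Alpers & Larman, 2015).

**Lemma 6.** *There are an integer $N=2^{O(\log^2K)}$ and disjoint sets $P^+,P^-\subseteq[0,N-1]$, not both empty, with the following property. Let $\tau_c(u)=c+u\cdot(c^2\bmod N)$. For every $u$ with $0<|u|\le K$, the multisets $\{\tau_c(u):c\in P^+\}$ and $\{\tau_c(u):c\in P^-\}$ are equal.*

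*Proof.* Choose $r=O(\log K)$ such that $4K(K+1)(r+1)(2/3)^r<1$. By Bertrand's postulate, there are primes $\nu_i\in(2^{i-1}K,2^iK]$ for $i\in[1,r]$. Let $N$ be their product, so that $N\le(2^rK)^r$.

Fix $u$ with $0<|u|\le K$. Modulo the odd prime $\nu_i$, the quadratic $c+uc^2$ takes $(\nu_i+1)/2\le2\nu_i/3$ values, each at most twice. By the Chinese remainder theorem, $\tau_c(u)$ takes at most $(2/3)^rN$ values modulo $N$, each at most $2^r$ times. Since $|\tau_c(u)|<(K+1)N$, it takes at most $V=2(K+1)(2/3)^rN$ integer values.

As $P$ ranges over the subsets of $[0,N-1]$, there are therefore at most $(2^r+1)^V\le2^{(r+1)V}$ multisets $\{\tau_c(u):c\in P\}$. Over all $2K$ values of $u$, there are at most $2^{2K(r+1)V}<2^N$ possibilities. Hence two distinct subsets give the same multisets for all these $u$. Removing their intersection yields $P^+$ and $P^-$. □

Let $R$ and $R'$ be disjoint sets of size $\lceil\log_2N\rceil+1$. Let $M=R\cup R'\cup\{\phi,\psi,\psi'\}$, with three new elements, and set $m=|M|=O(\log^2K)$.

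Assign distinct subsets $S_c\subseteq R$ of even size to the elements $c\in P^+$, and distinct subsets $S_c\subseteq R'$ of odd size to the elements $c\in P^-$. Define
$$J_c=S_c\cup\{\phi\}\quad(c\in P^+),\qquad J_c=S_c\cup\{\phi,\psi,\psi'\}\quad(c\in P^-).$$
A set $P\subseteq P^+\cup P^-$ is *balanced* if $|P\cap P^+|=|P\cap P^-|$. A family of subsets of $M$ is *non-evasive* if one can decide whether $J$ belongs to it with at most $m-1$ adaptive queries of the form "is $i\in J$?".

**Lemma 7.** *If $P\subseteq P^+\cup P^-$ is balanced or a singleton, there are non-evasive families $\mathcal O(P)$ and $\mathcal E(P)$ such that:*

1. *no member of $\mathcal E(P)$ contains $\phi$;*
2. *the families $\mathcal O(P)$ and $\mathcal E(P)\cup\{J_c:c\in P\}$ are equal if $P$ is balanced, and their symmetric difference is $\{\emptyset\}$ if $P$ is a singleton.*

*Proof.* We draw paths in the hypercube of subsets of $M$. If $P=\{c\}$, draw one path from $J_c$ to $\emptyset$ by deleting elements, starting with $\phi$.

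If $P$ is balanced, pair each $c\in P\cap P^+$ with a different $c'\in P\cap P^-$. Join $J_c$ to $J_{c'}$ by the following steps, changing one element at a time:

- first half: delete $\phi$, add the elements of $S_{c'}$, add $\psi$;
- second half: add $\psi'$, delete the elements of $S_c$, add $\phi$.

Number the edges of each path from $1$. By the parities of $|S_c|$ and $|S_{c'}|$, the edge adding $\psi$ is odd, the edge adding $\psi'$ is even, and the last edge is odd.

In both cases, let $\mathcal O(P)$ be the set of endpoints of odd edges and $\mathcal E(P)$ the set of endpoints of even edges. Interior vertices of a path belong to both families and do not contain $\phi$. The ends $J_c$ belong only to $\mathcal O(P)$. In the singleton case, $\emptyset$ belongs to exactly one family. This proves properties 1 and 2.

Call the element changed by an edge its *direction*. We claim that, for any collection of at least two edges of the same parity, some element is the direction of none of them and distinguishes two of them.

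In the balanced case, first try $\psi'$ for odd edges and $\psi$ for even edges. This element is not the direction of any edge in the collection. If it distinguishes no two of them, then the edges all lie in first halves or all lie in second halves.

Along a first half, the intersection with $R$ is constantly $S_c$. Along a second half, the intersection with $R'$ is constantly $S_{c'}$. So if two different paths are represented, an element of $R$ or of $R'$, respectively, proves the claim.

Otherwise, and also in the singleton case, all the edges lie on one segment whose directions are pairwise distinct. Between any two of them lies an edge of the other parity, and its direction proves the claim.

To decide membership in either family, keep the edges of the relevant parity that are consistent with the answers so far. While at least two remain, query the element given by the claim. Either answer removes an edge and retains an edge. When one edge remains, its direction has not been queried, and querying all the other elements decides membership. If there are no edges initially, reject. □

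### 4.3. Detecting a single point

Call a subset of $\Omega=[-K,K]^{m+1}$ *shallow* if it is decided by a tree of depth at most $m$. Such a tree always leaves some coordinate unread. Nevertheless, shallow conditions suffice to detect the origin while revealing nothing else.

**Proposition 8.** *There is a layout on $\Omega$ of width $K^{O(m)}$, with shallow conditions, that displays one set $U$ at every $x\ne0$ and a different set $U'$ at $x=0$.*

*Proof.* Write $x=(u,v)$ with $u\in[-K,K]$ and $v\in[-K,K]^M$. Let $J(v)=\{i:v_i\ne0\}$. Reading $v$ as a sequence of digits in base $2K+1$ gives an affine bijection $\iota$ from $[-K,K]^M$ to $[-Q,Q]$, where $2Q+1=(2K+1)^m$.

*Two maps that differ only at the origin.* For $|y|\le(K+1)N$, let
$$P_{u,y}=\{c\in P^+\cup P^-:\tau_c(u)=y\}.$$
By Lemma 6, this set is balanced when $u\ne0$. When $u=0$, it is empty or a singleton, and it is a singleton for some $y$. Define
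$$F_0(u,v)=\{y:J(v)\in\mathcal O(P_{u,y})\},$$
$$F_1(u,v)=\big\{y:J(v)\in\mathcal E(P_{u,y})\cup\{J_c:c\in P_{u,y}\}\big\}.$$
Lemma 7 gives
$$F_1(x)=F_0(x)\iff x\neq0.\tag{2}$$

*A layout for $F_1$.* When $v_\phi=0$, the set $J(v)$ is not any $J_c$. There, $F_1$ agrees with the static layout whose conditions are $\{x:J(v)\in\mathcal E(P_{u,y})\}$. These conditions are contained in $\{v_\phi=0\}$. They are shallow: read $u$, and then at most $m-1$ coordinates of $v$.

When $v_\phi\ne0$, we have $F_1(x)=\{\tau_c(u)\}$ if $J(v)=J_c$ for some $c$, and $F_1(x)=\emptyset$ otherwise. For fixed $v$, this is displayed by the single pair $(\Omega,\tau_c)$ or by the empty layout. Lemma 4(a), applied with $\iota(v)$, merges these into one layout. Its conditions do not depend on $u$, so they are shallow.

Now apply Lemma 4(a) with the coordinate $v_\phi$ to merge the two cases. Each condition is either unchanged or becomes empty. Thus $F_1$ has a layout with shallow conditions and some width $W=K^{O(m)}$, which we take larger than $2(K+1)N$.

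*Hiding $u$.* Apply Lemma 5 with index $u$, with $F=F_1$, and with $H_a(u,v)=F_0(a,v)$ for $|a|\le K$. The static layout of $x\mapsto H_{u+i}(x)$ has the conditions
$$\{x:|u+i|\le K\text{ and }J(v)\in\mathcal O(P_{u+i,y})\},$$
which are again shallow. We obtain a layout with shallow conditions that displays some map $F_2$. By (2),
$$F_2(u,v)=Z(v)\iff(u,v)\ne0,\qquad\text{where } Z(v)=\bigcup_{|a|\le K}\big(F_0(a,v)+Wa\big).$$

*Hiding $v$.* Apply Lemma 5 once more, with index $\iota(v)$, with $F=F_2$, and with the constant maps $H_a=Z(\iota^{-1}(a))$ for $|a|\le Q$. The maps $x\mapsto H_{\iota(v)+i}$ do not depend on $u$, so their static layouts have shallow conditions. The union in Lemma 5 is now a fixed set $U$, and it is displayed exactly when $x\ne0$. The final width is $(6Q+1)(6K+1)W=K^{O(m)}$. □

### 4.4. Symmetric functions

A subset of $\{0,1\}^K$ is *symmetric* if membership depends only on $z_1+\dots+z_K$.

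**Theorem 9.** *The family of symmetric subsets of $\{0,1\}^K$ has cost $2^{O(\log^6K)}$.*

*Proof.* A *counter* is a function $\sum_{i\in I}z_i$, and its *weight* is $|I|$. For $t\ge0$ and $j\in[0,m]$, let $\mathcal C_{t,j}$ be the family of sets determined by at most $m$ counters, all of weight at most $2^{t+1}$ and at most $j$ of weight greater than $2^t$.

We have $\mathcal C_{t,m}=\mathcal C_{t+1,0}$, and every symmetric set belongs to $\mathcal C_{\lceil\log_2K\rceil,0}$. The members of $\mathcal C_{0,0}$ depend on at most $m$ variables. Since renaming variables does not change the code, Theorem 1 shows that $\mathcal C_{0,0}$ has cost $2^{O(m^2)}$.

We claim that, for $j<m$,
$$\operatorname{cost}(\mathcal C_{t,j+1})\le K^{O(m)}\operatorname{cost}(\mathcal C_{t,j}).\tag{3}$$
Call a tuple $\kappa$ of $m+1$ counters *admissible* if all weights are at most $2^{t+1}$ and at most $j$ exceed $2^t$. Any set determined by $m$ entries of an admissible tuple belongs to $\mathcal C_{t,j}$. For $\xi\in[0,K]^{m+1}$, the map $z\mapsto\kappa(z)-\xi$ is affine with values in $\Omega$. We apply Lemma 3 three times, with $\kappa$ ranging over all admissible tuples and $\xi$ over $[0,K]^{m+1}$.

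First, let $\mathcal D_1$ consist of the preimages of shallow sets under these maps. Pull back the layouts of Lemma 4(b). A leaf depends on at most $m$ coordinates, so their conditions lie in $\mathcal C_{t,j}$. Hence $\operatorname{cost}(\mathcal D_1)\le K^{O(m)}\operatorname{cost}(\mathcal C_{t,j})$.

Second, let $\mathcal D_2$ consist of the sets $\{\kappa=\xi\}$. Pull back the layout of Proposition 8. Its conditions lie in $\mathcal D_1$, and the sets $U,U'$ do not depend on $\kappa$ or $\xi$. Hence $\operatorname{cost}(\mathcal D_2)\le K^{O(m)}\operatorname{cost}(\mathcal D_1)$.

Third, let $D\in\mathcal C_{t,j+1}$. If one of its counters has weight greater than $2^t$, split that counter into two of weight at most $2^t$. After adding empty counters if needed, $D$ is determined by an admissible tuple $\kappa$. Apply Lemma 4(b) to the tree that reads all $m+1$ coordinates and accepts the points of $\kappa(D)$, and pull back along $\kappa$. The conditions lie in $\mathcal D_2$, which proves (3).

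Applying (3) a total of $m\lceil\log_2K\rceil$ times gives cost $2^{O(m^2\log^2K)}=2^{O(\log^6K)}$. □

## 5. Hardness of learning

We now encode decryption in Regev's cryptosystem as a path expert. The use of decryption functions to prove hardness of learning is due to Kearns & Valiant (1994), and was applied to lattice systems by Klivans & Sherstov (2009).

**Theorem 10.** *Under subexponential LWE, there is $c>0$ such that no learner for unsegmented path experts runs in time $\exp\big(2^{c(\log n)^{1/6}}\big)$. This holds even when $p=2$, every $h_j^k(\mathbf x)$ is $\mathtt a$, $\mathtt b$ or empty, and every label is one of two strings known in advance.*

*Proof.* Let $z_1,\dots,z_r$, with $r=d\lceil\log_2q\rceil$, be the binary digits of the secret $\mathbf s$, and let $K=(r+1)q$. By Theorem 9, a program $G$ of size $S=2^{O(\log^6d)}$ recognizes the vectors in $\{0,1\}^K$ whose sum modulo $q$ lies in $(q/4,3q/4)$. Denote its code by $(Y_0,Y_1)$.

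*The experts.* Let $\mathcal X=\mathbb Z_q^{d+1}$. From $\mathbf x=(\mathbf w,b)$, we can compute $c_0,\dots,c_r\in[0,q-1]$ such that, for every secret,
$$b-\langle\mathbf w,\mathbf s\rangle\equiv c_0+\sum_{i=1}^rc_iz_i\pmod q.$$
Substitute for the $K$ inputs of $G$ a list of $c_0$ ones, $c_i$ copies of each $z_i$, and zeros. This gives a program $G_{\mathbf x}$ in the variables $z$, in which some literals have become constants.

Use $l=Sr$ positions $(k,i)\in[1,S]\times[1,r]$, in lexicographic order. If the $k$th instruction of $G_{\mathbf x}$ reads $z_i$, then at position $(k,i)$ expert $1$ emits what that instruction emits for $z_i=0$, and expert $2$ emits what it emits for $z_i=1$. An instruction with a constant literal is treated as reading $z_1$. At all other positions, both experts emit the empty string.

Let $\mathsf h_{\mathbf s}$ be the path that chooses expert $1+z_i$ at every position $(k,i)$. It does not depend on $\mathbf x$, and it reproduces the output of $G_{\mathbf x}$. Therefore
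$$\mathsf h_{\mathbf s}(\mathbf w,b)=\begin{cases}Y_1&\text{if }\big(b-\langle\mathbf w,\mathbf s\rangle\big)\bmod q\in(q/4,3q/4),\\ Y_0&\text{otherwise.}\end{cases}\tag{4}$$
The instance has size $n=2l=2^{O(\log^6d)}$.

*The distinguisher.* For each sample $(\mathbf w,b)$, draw a uniform bit $\beta$ and form the example
$$\mathbf x=\big(\mathbf w,\ b+\beta\lfloor q/2\rfloor\big),\qquad\mathbf y=Y_\beta.$$
Train the learner on these examples, and accept if it predicts the label of one more example correctly.

If the samples are uniform, the last bit $\beta$ is independent of everything the learner sees. The acceptance probability is then at most $1/2$.

If they are LWE samples, (4) shows that, for large $d$, $\mathbf y=\mathsf h_{\mathbf s}(\mathbf x)$ whenever $|e|<q/5$. This event fails with probability $2^{-\Omega(d^3)}$ per sample. Thus, for each secret, any $2^{d}$ examples are within total variation distance $o(1)$ of an i.i.d. realizable sample. A learner using at most that many examples is accepted with probability at least $2/3-o(1)$.

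Finally, we may assume $\delta<1$. Since $(\log n)^{1/6}=O(\log d)$, for small enough $c$ the learner runs in time at most $\exp(d^{\delta/2})$. With $G$, $Y_0$, $Y_1$ and the best choice of random bits built in, the distinguisher is a circuit of size at most $2^{d^\delta}$ for large $d$. Its advantage is at least $1/6-o(1)$, a contradiction. □

**Corollary 11.** *Under subexponential LWE, the following hold.*

*(a) Let $L$ be any loss with $L(\mathbf y,\mathbf y)=0$ and $L(\mathbf y',\mathbf y)\ge1/n$ for $\mathbf y'\ne\mathbf y$. Let $g$ be quasi-polynomial, let $\gamma>0$, and let $\alpha$ be arbitrary. No on-line algorithm running in time $g(n)\operatorname{poly}(T)$ guarantees expected cumulative loss at most $\alpha(n)L_T^*+g(n)T^{1-\gamma}$, where $L^*_T$ is the cumulative loss of the best path expert.*

*(b) Morphisms $\Gamma^*\to\{\mathtt a,\mathtt b\}^*$, that is, single-state transducers, cannot be learned from input-output pairs in time quasi-polynomial in $|\Gamma|$ and the input length. This holds even if each letter of $\Gamma$ has a known output letter, and the only unknown is which letters are erased.*

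*Proof.* For (a), run the algorithm on realizable data, so that $L^*_T=0$, with $T=\lceil(3n\,g(n))^{1/\gamma}\rceil$. It makes at most $T/3$ mistakes in expectation. Presenting the fresh input at a uniformly random round gives a quasi-polynomial-time learner, contradicting Theorem 10.

For (b), let $\Gamma$ be the set of instructions over $z_1,\dots,z_r$. Use $G_{\mathbf x}$, with its identically false instructions deleted, as the input word. The morphism $(\lambda,\sigma)\mapsto\sigma^{\lambda(z)}$ maps this word to $\mathsf h_{\mathbf s}(\mathbf x)$, so the same distinguisher applies. □

Part (a) covers the zero-one loss and the edit-distance, whether or not it is divided by $n$.

## 6. Moment-based algorithm

Although quasi-polynomial time is impossible, the exponential cost of Halving can be avoided. We use the fact that a string is determined by $\widetilde O(\sqrt n)$ moments of the positions of its letters, an idea from sequence reconstruction (Krasikov & Roditty, 1997; Scott, 1997).

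**Theorem 12.** *There is a deterministic on-line algorithm whose time per round and number of mistakes on any realizable sequence are both $2^{O(\sqrt n\log^2n)}$.*

*Proof.* Let $T_D$ be the Chebyshev polynomial of degree $D$, and set
$$\theta(t)=\frac{T_D\big(1+(1-t)/n\big)}{T_D(1+1/n)}.$$
Since $T_D(1+1/n)\ge\frac12(1+\sqrt{2/n})^D$, some $D=O(\sqrt n\log n)$ gives $\theta(0)=1$ and $|\theta(t)|\le1/(3n)$ for $t\in[1,n]$.

Define the moments $\mu_{\sigma,t}(\mathbf y)=\sum_{i:y_i=\sigma}i^t$ for $t\in[0,D]$. From these moments and the prefix $y_1\cdots y_{i-1}$, we can compute
$$\sum_{i'\ge i:\ y_{i'}=\sigma}\theta(i'-i).$$
This number is within $1/3$ of $\mathbf 1_{y_i=\sigma}$, and it is zero for $i>|\mathbf y|$. Hence $\mathbf y$ can be decoded from its moments, from left to right.

Let $\zeta_{kj}$ indicate that the target path uses expert $j$ at position $k$. Then
$$\mu_{\sigma,t}(\mathbf y)=\sum_{k,j}\zeta_{kj}\sum_{i:\,h_j^k(\mathbf x)_i=\sigma}\Big(i+\sum_{k'<k}\sum_{j'}\zeta_{k'j'}\,\big|h_{j'}^{k'}(\mathbf x)\big|\Big)^t.$$
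This is a linear form, computable from the table, in the monomials of $\zeta$ of degree at most $D+1$. There are at most $(n+1)^{D+1}$ such monomials.

The algorithm treats the monomials as independent unknowns and keeps a basis of the linear equations given by past examples. It picks any rational solution, evaluates the moments for the new table, and decodes at most $n$ letters. After a mistake, that solution violates one of the new equations, so the rank of the system increases. This happens at most $(n+1)^{D+1}$ times. Gaussian elimination gives the time bound. □

## 7. Discussion of other related work

Cortes et al. (2015) extend Follow-the-Perturbed-Leader and Randomized Weighted Majority to rational and tropical losses, with polynomial running time for rational losses under conditions on the outputs of the experts. Cortes et al. (2019) give efficient algorithms for count-based gains when each transition emits one symbol. Corollary 11 shows that such efficiency cannot extend to variable-length outputs for any loss that separates distinct strings by at least $1/n$.

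Subsequential transducers can be identified in the limit (Oncina et al., 1993), but that guarantee requires a suitable characteristic sample. Schapire (1990) proved hardness of learning pattern languages. There the pattern is unknown and the labels are single bits, whereas here the input word is given and its entire image is observed.

Our programs are programs over a monoid in the sense of Barrington & Thérien (1988), with a free monoid and only two permitted outputs. Their size is tied to the reconstruction of words from subsequences. The number of occurrences of a subsequence of length $k$ in the output is a polynomial of degree at most $k$ in $z$. If $k<K$ and this polynomial is constant outside one point of the cube, then it is constant. So the two code words of a program recognizing a point have the same counts of all subsequences shorter than $K$. The shortest such pairs known to us have length $2^{O(\log^2K)}$ (Dudík & Schulman, 2003), and they too are built by repeated substitution into templates found by counting. A polynomial bound in Theorem 9 would improve on that construction.

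## 8. Conclusion

Removing the segmentation of the labels leaves the mistake bound $l\log_2p$ for path experts intact. Under subexponential LWE, it raises the running time from polynomial to more than quasi-polynomial.

Two questions remain. The first is the exact complexity, which lies between $\exp\big(2^{\Omega((\log n)^{1/6})}\big)$ and $2^{\widetilde O(\sqrt n)}$. The second is which natural conditions on the labels restore efficient learning, since our hard instances use two highly repetitive strings that differ in a small fraction of their positions.

## References

Albert, M. H. and Lawrence, J. A proof of Ehrenfeucht's conjecture. *Theoretical Computer Science*, 41, 1985.

Alpers, A. and Larman, D. G. The smallest sets of points not determined by their X-rays. *Bulletin of the London Mathematical Society*, 47, 2015.

Angluin, D. Finding patterns common to a set of strings. *Journal of Computer and System Sciences*, 21, 1980.

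Barrington, D. A. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38, 1989.

Barrington, D. A. M. and Thérien, D. Finite monoids and the fine structure of NC¹. *Journal of the ACM*, 35, 1988.

Bisani, M. and Ney, H. Joint-sequence models for grapheme-to-phoneme conversion. *Speech Communication*, 50, 2008.

Cortes, C., Kuznetsov, V., and Mohri, M. Ensemble methods for structured prediction. In *ICML*, 2014.

Cortes, C., Kuznetsov, V., Mohri, M., and Warmuth, M. K. On-line learning algorithms for path experts with non-additive losses. In *COLT*, 2015.

Cortes, C., Kuznetsov, V., Mohri, M., Rahmanian, H., and Warmuth, M. K. Online non-additive path learning under full and partial information. In *ALT*, 2019.

Dudík, M. and Schulman, L. J. Reconstruction from subsequences. *Journal of Combinatorial Theory, Series A*, 103, 2003.

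Ehrenfeucht, A. and Rozenberg, G. Finding a homomorphism between two words is NP-complete. *Information Processing Letters*, 9, 1979.

Green, B. and Ruzsa, I. Z. On the arithmetic Kakeya conjecture of Katz and Tao. *Periodica Mathematica Hungarica*, 78, 2019.

Guba, V. S. Equivalence of infinite systems of equations in free groups and semigroups to finite subsystems. *Matematicheskie Zametki*, 40, 1986.

Karhumäki, J. and Plandowski, W. On the size of independent systems of equations in semigroups. *Theoretical Computer Science*, 168, 1996.

Karhumäki, J. and Saarela, A. On maximal chains of systems of word equations. *Proceedings of the Steklov Institute of Mathematics*, 274, 2011.

Kearns, M. and Valiant, L. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41, 1994.

Klivans, A. R. and Sherstov, A. A. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 75, 2009.

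Krasikov, I. and Roditty, Y. On a reconstruction problem for sequences. *Journal of Combinatorial Theory, Series A*, 77, 1997.

Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

Oncina, J., García, P., and Vidal, E. Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15, 1993.

Regev, O. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56, 2009.

Schapire, R. E. Pattern languages are not learnable. In *COLT*, 1990.

Scott, A. D. Reconstructing sequences. *Discrete Mathematics*, 175, 1997.
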